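\documentclass[11pt]{article}
\usepackage[british]{babel}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[inline]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{assumptions*}{Assumptions}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\conv}{conv}

\title{Bayes' Rule Without Densities:\\
Optimal Information Processing and Coherent Updating for Imprecise Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study updating rules for beliefs that are not described by one number per parameter value. For credal sets, a single data-processing inequality yields a complete class theorem: every rule satisfying it returns a superset of a tempered prior-by-prior Bayes posterior. It follows that Bayes' rule is the only reversible transformation of credal sets that commutes with conditioning. This characterisation assumes neither a likelihood nor a measure of information. We then solve the coherence axioms of generalised Bayesian inference in every representation of beliefs that can express exact odds. The coherent rules are the one-parameter subgroups of a group determined by the representation. This gives a unique rule, up to the learning rate, for credal sets, outer probability measures and possibility functions over probability models. Belief functions, probability intervals and lower probabilities, by contrast, admit no coherent rule that moves a precise prior.
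\end{abstract}

%%%%
\section{Introduction}

Two well-known arguments single out Bayes' rule among all ways of revising a belief. \citet{zellner1988optimal} treats inference as information processing and finds that only Bayes' rule conserves information. \citet{bissiri2016general} ask that updating by a loss be coherent and find that only the Gibbs posterior is. \citet{houssineau2026bayes} carried both arguments over to possibility functions, and asked how the case for Bayes' rule depends on the way information is represented.

All of these results concern beliefs that assign one number to each parameter value. Their axiomatic proofs identify the posterior odds of each pair of values, and the odds determine the belief. Most imprecise-probability models lack this property. A set of priors, for instance, has a shape that its pairwise odds do not reveal, and a rule could shrink, enlarge or deform that shape without acting on the priors one at a time. \citet{houssineau2026bayes} leave such models aside, observing that their conservation analysis does not apply to them. The question is therefore still open for these models: \emph{when beliefs have no density, is Bayes' rule still forced, and does a coherent rule exist at all?}

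For credal sets, that is, closed convex sets $K$ of priors, we show that both arguments lead to the prior-by-prior Gibbs posterior
\begin{equation}
\label{eq:gibbs}
\mathsf{G}_w[\ell,K] \doteq \bigg\{ \frac{p\,e^{-w\ell}}{\sum_{\theta} p(\theta)e^{-w\ell(\theta)}} \;:\; p\in K \bigg\},
\end{equation}
where $\ell$ is the loss and $w\ge0$ is a learning rate. We do not assume that a rule acts on individual priors, respects inclusion of priors, or is continuous. For other representations, we show that the answer is governed by a group of \emph{exact odds} that can be read off from the conditioning operation. When this group is trivial, coherent learning is impossible.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{View 1 (optimal information processing).} Suppose only that discarding part of the input never sharpens the output. Then a rule on credal sets is at most as informative as some tempered Bayes rule (Theorem~\ref{thm:complete}). A transformation that is reversible and commutes with conditioning is exactly Bayes' rule for some likelihood (Theorem~\ref{thm:reversible}). The latter statement is false for probabilities and for possibility functions.
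\item \textbf{View 2 (axiomatic approach).} We classify the coherent rules in every representation with exact odds (Theorem~\ref{thm:coherent}) and compute the answer for the standard models (Corollary~\ref{cor:models}). We prove that four classes of models specified by bounds on events cannot learn coherently (Theorem~\ref{thm:events}). We also characterise \eqref{eq:gibbs} on general measurable spaces (Theorem~\ref{thm:measurable}).
\item \textbf{Unification and interpretation.} For credal sets, the two halves of information conservation come from separate axioms. Data processing excludes the creation of information, and sequential coherence excludes its loss.
\end{itemize}

%%%%
\section{Related work}

The closest results are the axiomatic characterisations of \citet{bissiri2016general} and \citet{houssineau2026bayes}. We take our coherence axioms from them, and from the latter the idea of judging loss and creation of information by a partial order. \citet{montcho2026coherent} study information deletion for probabilities and possibility functions, and \citet{mcalinn2026generalized} examine loss-based updating of a single prior in decision-theoretic terms. \citet{aambo2026categorical} and \citet{vaccarino2026statistical} give categorical constructions that include probabilistic and possibilistic updating as instances. For precise probabilities, commutation with updating is known to force weighted power forms, both in opinion pooling \citep{genest1984characterization} and for distortions of a belief \citep{chambers2023coherent}. The same forms appear in Theorem~\ref{thm:complete}, where inputs and outputs are sets and commutation is weakened to an inclusion.

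Prior-by-prior conditioning has been justified by betting coherence \citep{walley1991statistical}, by axioms on conditional preferences \citep{pires2002rule}, and by structural postulates \citep{grove1998updating}. Its best-known rival retains only the most likely priors \citep{gilboa1993updating}. These works start from an observed event or a given sampling model. We take conditioning on events as given and ask what it implies for evidence of any other kind. \citet{wasserman1992invariance} studies a complementary problem, in which the rule is fixed and classes of priors are characterised by their invariance under it.

Particular rules for set functions are known to behave badly. Dempster's rule conflicts with natural ways of encoding likelihoods \citep{walley1987belief}, and conditioning of lower envelopes depends on the order of the evidence \citep{fagin1991new,jaffray1992bayesian}. Our impossibility results apply to all rules. The updates in Corollary~\ref{cor:models} for outer probability measures and for possibility functions over models are known \citep{houssineau2018parameter,denoeux2021belief,cattaneo2008fuzzy}. To our knowledge, their uniqueness is not.

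The proof of Theorem~\ref{thm:complete} uses a classical idea from harmonic analysis: a translation-invariant cone of functions on an abelian group contains an exponential if it has a compact base \citep{furstenberg1965translation,conze1974propriete}.

%%%%
\section{Credal Sets}
\label{sec:credal}

Unless stated otherwise, parameter spaces are finite and non-empty, and their elements are called states. For a non-zero vector $x\ge0$, write $[x]\doteq x/\sum_\theta x(\theta)$. Let $\C(\Theta)$ be the collection of non-empty compact convex sets of strictly positive probability vectors on $\Theta$. A set $K\in\C(\Theta)$ is \emph{precise} if it is a singleton, and the upper probability of $A\subseteq\Theta$ is $\bar P_K(A)\doteq\sup_{p\in K}p(A)$. For $\gamma:\Theta\to(0,\infty)$ and $\beta\in\R$, put
\[
\gamma\cdot K\doteq\{[\gamma p]:p\in K\},\qquad K^\beta\doteq\{[p^\beta]:p\in K\}.
\]
Thus $\gamma\cdot K$ is Bayes' rule with likelihood $\gamma$, and $\mathsf G_w[\ell,K]=e^{-w\ell}\cdot K$.

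\paragraph{Order and conditioning.} We call $K$ at least as informative as $K'$ when $K\subseteq K'$. For an injection $j:A\to\Theta$, let
\[
K|_j\doteq\{[p\circ j]:p\in K\}\in\C(A).
\]
If $j$ is an inclusion, this is conditioning on $A$, written $K|_A$. If $j$ is a bijection, it is a relabelling. We write $K_{ab}$ for the conditional on an ordered pair $(a,b)$ of distinct states, and identify it with the interval of values of $\log(p(b)/p(a))$. On the convex cone generated by $K$, conditioning is a coordinate projection. It therefore commutes with taking convex hulls.

\paragraph{Updating rules.} A \emph{rule} $\psi$ assigns a posterior $\psi[\ell,K]\in\C(\Theta)$ to every finite $\Theta$, every loss $\ell:\Theta\to\R$ and every prior $K\in\C(\Theta)$. The data enter through the loss.

\paragraph{Why pairwise odds do not suffice.} On three states, consider the triangle and the hexagon
\begin{equation}
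\label{eq:triangle}
T\doteq\{p: p(a)\ge\tfrac14\text{ for all }a\},\qquad T'\doteq\{p:p(a)\le2p(b)\text{ for all }a,b\}.
\end{equation}
They differ, but all their odds range over $[\frac12,2]$. Let $\sigma$ exchange $T$ and $T'$ and fix every other credal set. For $w>0$, the map $\sigma(\mathsf G_w[\ell,\sigma(K)])$ is not a Gibbs update. Yet it is sequentially coherent, ignores constant losses, and commutes with conditioning on subsets of these three states. The three-state argument used for probabilities and possibility functions therefore fails here. Our proofs instead embed a given problem in larger ones.

%%%%
\section{View 1: Optimal Information Processing}
\label{sec:view1}

In Zellner's analysis, no rule creates information and every rule except Bayes' loses some. \citet{houssineau2026bayes} attribute both conclusions to the choice of cross-entropy as a scalar measure. We show that, for credal sets, both have counterparts that involve no such choice.

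\subsection{A complete class of rules}

\begin{assumptions*}[Information processing]
For all $\Theta$, $\ell$ and $K$:
\begin{enumerate}[label=B1.\arabic*,leftmargin=35pt]
\item\label{dp} (\emph{Data processing}) $\psi[\ell,K]|_j\subseteq\psi[\ell\circ j,K|_j]$ for every injection $j:A\to\Theta$.
\item\label{shift} (\emph{Shift invariance}) $\psi[\ell+c,K]=\psi[\ell,K]$ for every constant $c$.
\item\label{mono} (\emph{Monotonicity in loss}) If $\ell(a)\ge\ell(b)$ for all $a\in A$ and $b\notin A$, then $\bar P_{\psi[\ell,K]}(A)\le\bar P_K(A)$.
\end{enumerate}
\end{assumptions*}

Assumption~\ref{dp} compares two analysts who report on the states in $A$. One knows the whole prior and the whole loss, while the other knows only their restrictions to $A$. The first must be able to say at least as much as the second. Applied to a bijection and its inverse, the assumption also makes the names of the states irrelevant. Assumption~\ref{mono} uses a weak inequality, since a strict one cannot hold for $A=\Theta$.

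\begin{theorem}[No creation of information]
\label{thm:complete}
Under Assumption~\ref{dp}, there exist $L:\R\to(0,\infty)$ and $\beta\in\R$ such that
\[
\psi[\ell,K]\supseteq (L\circ\ell)\cdot K^\beta\qquad\text{for all }\Theta,\ \ell\text{ and }K.
\]
Under Assumptions~\ref{dp}--\ref{mono}, there exists $w\ge0$ such that
\[
\psi[\ell,K]\supseteq\mathsf G_w[\ell,K]\qquad\text{for all }\Theta,\ \ell\text{ and }K.
\]
\end{theorem}

The proof is in Appendix~\ref{app:complete}. It places all finite inference problems inside one abelian group of states, where a fixed-point argument finds a geometric pool of priors that the rule never excludes. Each member of $K$ is then shown to be a limit of priors produced by this pool, up to the power $\beta$.

Say that $\psi'$ \emph{dominates} $\psi$ if $\psi'[\ell,K]\subseteq\psi[\ell,K]$ for all inputs. Call $\mathsf B_{L,\beta}[\ell,K]\doteq\conv\big((L\circ\ell)\cdot K^\beta\big)$ a \emph{tempered Bayes rule}.

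\begin{corollary}[Complete class]
\label{cor:complete}
Every rule satisfying Assumption~\ref{dp} is dominated by a tempered Bayes rule. The tempered Bayes rules satisfy this assumption, and none is dominated by a different rule satisfying it.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:complete} and the convexity of the posterior. Conditioning commutes with powers, products and convex hulls, so $\mathsf B_{L,\beta}$ satisfies \ref{dp}. Suppose $\psi$ satisfies \ref{dp} and dominates $\mathsf B_{L,\beta}$. Some $\mathsf B_{L',\beta'}$ dominates $\psi$. Both tempered rules send precise priors to precise posteriors, so they agree on precise priors and hence on all priors. Thus $\psi=\mathsf B_{L,\beta}$.
\end{proof}

\paragraph{Information imbalance.} The imbalance function of \citet{houssineau2026bayes} is defined on parameter values. Its analogue here is defined on test functions $f:\Theta\to\R$, by
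\[
\Delta(f)\doteq\max_{q\in\psi[\ell,K]}\mathbb E_q[f]-\max_{q\in\mathsf G_w[\ell,K]}\mathbb E_q[f].
\]
Positive values signal a loss of information and negative values its creation. Theorem~\ref{thm:complete} supplies one $w$ for which $\Delta\ge0$ in every problem. Strict loss can occur: the rule $\conv\bigcup_{w\in[1,2]}\mathsf G_w[\ell,K]$ satisfies all three assumptions.

\begin{remark}[Sharpening and selection]
Under Assumptions~\ref{dp}--\ref{mono}, each posterior interval of log-odds is at least as long as the prior one. Any scheme that shortens such an interval, for example by pruning poorly fitting priors, must violate one of them. Under \ref{dp} alone, a rule whose output is always precise has $\beta=0$ and so ignores the prior. In particular, no way of selecting a member of each credal set commutes with conditioning and relabelling.
\end{remark}

\subsection{Bayes' rule as the only reversible rule}

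A transformation may be said to conserve information when it can be undone. This notion needs no loss, no likelihood and no symmetry between states. The transformation in the next theorem may depend on the data in any way.

\begin{theorem}[Conservation of information]
\label{thm:reversible}
Let $\Theta$ be infinite. For each finite non-empty $A\subseteq\Theta$, let $\Phi_A$ be a bijection of $\C(A)$, and suppose that
\[
\Phi_A(K)|_B=\Phi_B(K|_B)\qquad\text{for all }\emptyset\ne B\subseteq A\text{ and }K\in\C(A).
\]
Then there exists $L:\Theta\to(0,\infty)$, unique up to a constant factor, such that $\Phi_A(K)=L|_A\cdot K$ for all $A$ and $K$.
\end{theorem}

The proof is in Appendix~\ref{app:reversible}. Conversely, every positive $L$ defines such a family. Bayesian updates are therefore exactly the symmetries of conditioning, and the existence of a likelihood is part of the conclusion.

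\begin{remark}[The role of convexity]
For probabilities and possibility functions, tempering $\pi\mapsto\pi^\beta$ with $\beta\ne0$, followed by normalisation, is reversible and commutes with conditioning. Theorem~\ref{thm:reversible} is thus false for them. For credal sets, $\beta\neq1$ is excluded because tempering does not preserve convexity.
\end{remark}

%%%%
\section{View 2: Axiomatic approach}
\label{sec:view2}

We now allow beliefs of any kind. A \emph{representation} $\M$ consists of a set $\M(\Theta)$ of beliefs for each finite $\Theta$, and a map $K\mapsto K|_j$ from $\M(\Theta)$ to $\M(A)$ for each injection $j:A\to\Theta$. We require that $K|_{\mathrm{id}}=K$, that $(K|_j)|_i=K|_{j\circ i}$, and that a one-point space carries exactly one belief. Rules and the notations $K|_A$ and $K_{ab}\in\M(\{0,1\})$ are as before.

\begin{assumptions*}[Coherence axioms]
For all $\Theta$, $\ell$, $\ell'$ and $K$:
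\begin{enumerate}[label=B2.\arabic*,leftmargin=35pt]
\item\label{seq} (\emph{Sequential coherence}) $\psi[\ell',\psi[\ell,K]]=\psi[\ell+\ell',K]$.
\item\label{res} (\emph{Restriction}) $\psi[\ell,K]|_j=\psi[\ell\circ j,K|_j]$ for every injection $j:A\to\Theta$.
\item\label{vac} (\emph{Vacuous loss}) $\psi[\ell,K]=K$ if $\ell$ is constant.
\end{enumerate}
\end{assumptions*}

A rule satisfying these is called \emph{coherent}. They correspond to Axioms A2.1, A2.2 and A2.4 of \citet{houssineau2026bayes}, required on all finite spaces. Assumption~\ref{res} makes explicit that an update on $A$ sees only the loss on $A$ and ignores the names of the states. Assumptions~\ref{seq} and~\ref{vac} imply shift invariance. They also imply that $\psi[\ell,\cdot]$ is a bijection with inverse $\psi[-\ell,\cdot]$.

\paragraph{Exact odds.} Call $g\in\M(\{0,1\})$ \emph{rigid} if, for all $\Theta$, $K\in\M(\Theta)$, $a\in\Theta$ and $b\notin\Theta$, exactly one $K^+\in\M(\Theta\cup\{b\})$ satisfies
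\[
K^+|_\Theta=K\qquad\text{and}\qquad K^+_{ab}=g.
\]
We then say that $K^+$ is obtained by \emph{attaching $b$ to $a$ by $g$}. Let $\bar g$ denote $g$ with its two states exchanged. The set of \emph{exact odds} of $\M$ is
\[
G\doteq\{g: g\text{ and }\bar g\text{ are rigid}\}.
\]
For credal sets, these are the statements ``$b$ is exactly $t$ times as probable as $a$''.

Given $K\in\M(\Theta)$ and $\gamma:\Theta\to G$, attach a new state $\theta'$ to each $\theta$ by $\gamma(\theta)$, condition on the new states, and rename each $\theta'$ as $\theta$. We denote the result by $K\star\gamma$. This is a product of a prior with a likelihood, defined from conditioning alone. Let $G_0$ be the set of $g\in G$ such that the constant function $\gamma\equiv g$ leaves every belief unchanged.

\begin{theorem}[Coherent rules in any representation]
\label{thm:coherent}
Let $\M$ be a representation with $G\neq\emptyset$. Then $G$ is a group under the product defined by $K_{ac}=K_{ab}K_{bc}$, and $G_0$ is a subgroup. A rule is coherent if and only if
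\[
\psi[\ell,K]=K\star(\chi\circ\ell)
\]
for a homomorphism $\chi:(\R,+)\to G_0$. The homomorphism is unique.
\end{theorem}

The theorem and the following corollary are proved in Appendix~\ref{app:coherent}.

\begin{corollary}
\label{cor:models}
In cases (a)--(d) below, $G=G_0=(0,\infty)$. The coherent rules for which $\chi$ is non-increasing are exactly the following, with $\gamma\doteq e^{-w\ell}$ and $w\ge0$.
\begin{enumerate}[label=(\alph*)]
\item \emph{Positive probability vectors, or positive possibility functions,} conditioned by restriction and rescaling. The posterior is proportional to $\pi\gamma$.
\item \emph{Credal sets.} The posterior is $\gamma\cdot K$. This holds for $\C$. It also holds for all closed convex sets of probability vectors in which each state has positive upper probability, where $K|_A$ is the closure of $\{p(\cdot\mid A):p\in K,\ p(A)>0\}$.
\item \emph{Outer probability measures.} Here a belief is a functional $J(f)=\int\max_\theta f(\theta)Z_\theta\,\mathrm d\mu$ on functions $f\ge0$, with $J(1)=1$, where the $Z_\theta\ge0$ are integrable and non-zero. Conditioning is $J|_A(f)=J(f\mathbf 1_A)/J(\mathbf 1_A)$. The posterior is $f\mapsto J(f\gamma)/J(\gamma)$.
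\item \emph{Possibility functions over probability models.} Here a belief is a possibility function $\Pi$ on the positive probability vectors, with $\Pi|_A(q)\propto\sup\{\Pi(p)p(A):p(\cdot\mid A)=q\}$. The posterior possibility of $[\gamma p]$ is proportional to $\Pi(p)\sum_\theta p(\theta)\gamma(\theta)$.
\end{enumerate}
For belief functions with Dempster conditioning, in which each state has positive plausibility, $G$ is the trivial group. The only coherent rule is $\psi[\ell,K]=K$.
\end{corollary}

Case (a) recovers the rules of \citet{bissiri2016general} and \citet{houssineau2026bayes}. Case (c) shows that they are restrictions of one rule, since disjointly supported $Z_\theta$ give probabilities and constant $Z_\theta$ give possibility functions. Case (d) concerns the mixed setting emphasised by \citet{houssineau2026bayes}: coherence forces a possibilistic prior on models to be multiplied by their marginal likelihoods.

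Belief functions are the instances of (c) in which the $Z_\theta$ are indicators. They cannot learn coherently, although both the smaller class of possibility functions and the larger class (c) can.

\paragraph{Models specified by bounds on events.} One might hope to rescue belief functions by reading them as credal sets and conditioning prior by prior. Call $K\in\C(\Theta)$ \emph{event-based} if it consists of all probability vectors satisfying given lower bounds on the probabilities of events. Such sets are not closed under conditioning in general. They are closed under conditioning on pairs, and this already gives an obstruction.

\begin{theorem}[Event-based models cannot learn]
\label{thm:events}
Let $\mathcal S$ be the class of all event-based sets, or its subclass given by $2$-monotone capacities, by belief functions, or by probability intervals. Let $\psi$ be a rule from $\mathcal S$ to $\mathcal S$ satisfying \ref{seq}, \ref{vac}, and \ref{res} for two-point sets $A$. Then $\psi[\ell,K]_{ab}=K_{ab}$ for all $\ell$, $K$, $a$ and $b$. In particular, $\psi$ fixes every precise prior.
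\end{theorem}

The proof, in Appendix~\ref{app:events}, uses spaces of at most four states.

\paragraph{Agreement between the views.} Suppose that a rule on $\C$ satisfies Assumptions~\ref{dp}--\ref{mono}, so that $\psi[\ell,K]\supseteq\mathsf G_w[\ell,K]$. If it also satisfies \ref{seq} and \ref{vac}, then
\[
K=\psi\big[-\ell,\psi[\ell,K]\big]\supseteq\mathsf G_w\big[-\ell,\psi[\ell,K]\big].
\]
Applying $\mathsf G_w[\ell,\cdot]$ gives the reverse inclusion, and hence $\psi=\mathsf G_w$. This is a second derivation of \eqref{eq:gibbs}, which uses only one inclusion of the restriction axiom. Both derivations give a single number $w$. Uncertainty about the learning rate therefore cannot be absorbed into a credal set on $\Theta$ without giving up coherence.

\paragraph{Continuous parameter spaces.} On a measurable space, let a credal set be a non-empty convex set of probability measures that is closed in the topology generated by the maps $P\mapsto\int f\,\mathrm dP$, for $f$ bounded and measurable. Let $K|_A$ be the closure of $\{P(\cdot\mid A):P\in K,\ P(A)>0\}$, defined when this set is non-empty. A rule is now defined on all measurable spaces and all bounded measurable losses. In \ref{res}, $j$ ranges over isomorphisms onto measurable subsets, and each side must be defined whenever the other is.

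\begin{theorem}
\label{thm:measurable}
In this setting, a rule is coherent and satisfies Assumption~\ref{mono} if and only if, for some $w\ge0$,
\[
\psi[\ell,K]=\bigg\{\frac{e^{-w\ell}\,P}{\int e^{-w\ell}\,\mathrm dP}:P\in K\bigg\}\qquad\text{for all }\ell\text{ and }K.
\]
\end{theorem}

No dominating measure is needed. The proof is in Appendix~\ref{app:measurable}.

%%%%
\section{Discussion}

The case for Bayes' rule does not rest on beliefs having densities. For credal sets it is in one respect stronger than for probabilities, because reversibility and commutation with conditioning suffice to produce the likelihood. The representation does decide whether coherent learning is possible. A procedure that stores only a belief function or a lower probability between observations, and agrees with Bayes' rule on precise priors, must break a coherence axiom under either form of conditioning considered here.

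\paragraph{Scope.} Each result is relative to a stated form of conditioning, as are the earlier axiomatic results. Theorems~\ref{thm:complete} and~\ref{thm:reversible} concern credal sets on finite spaces that stay away from the boundary of the simplex. Boundary cases and continuous spaces are covered only for coherent rules. Theorem~\ref{thm:coherent} says nothing about representations without exact odds.

\paragraph{Future avenues.} It remains to determine
\begin{enumerate*}[label=\roman*)]
\item whether the complete class theorem holds on continuous spaces,
\item which rules appear when losses are non-negative and shift invariance is dropped, so that updates need not be reversible, and
\item how small the violation of coherence can be made within an event-based class.
\end{enumerate*}

\appendix

%%%%
\section{Proof of Theorem~\ref{thm:complete}}
\label{app:complete}

Let $V$ be the additive group of bounded functions $h:\N^2\to\R$, and let $S\doteq\Z\times\R\times V$. We regard $(i,t,h)\in S$ as a state with loss $t$, whose log-weights under countably many priors are listed by $h$. The tag $i$ only serves to tell apart states that are otherwise identical. For finite non-empty $F\subseteq S$, define $\ell_F(i,t,h)\doteq t$ and
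\[
K_F\doteq\overline{\conv}\Big\{\big[(e^{h(\omega)})_{(i,t,h)\in F}\big]:\omega\in\N^2\Big\},\qquad C_F\doteq\psi[\ell_F,K_F].
\]
Since each $h$ is bounded, $K_F\in\C(F)$. Let $H\doteq S$ if \ref{shift} holds, and $H\doteq\Z\times\{0\}\times V$ otherwise. We use three facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=35pt]
\item\label{F1} If $E\subseteq F$, then $K_F|_E=K_E$, so $C_F|_E\subseteq C_E$ by \ref{dp}.
\item\label{F2} For $s\in H$, translation by $s$ carries $C_F$ to $C_{F+s}$. Indeed, for each $\omega$ it multiplies all weights by a common factor, so it carries $K_F$ to $K_{F+s}$. It adds a constant to the loss, and this constant is zero unless \ref{shift} holds.
\item\label{F3} For $s\ne0$, the set $I_s\doteq\{p(s)/p(0):p\in C_{\{0,s\}}\}$ is a compact interval in $(0,\infty)$. For $s=(i,0,h)$ it depends only on the range of $h$, because this range determines $K_{\{0,s\}}$ up to relabelling.
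\end{enumerate}

The first lemma shows that members of all these posteriors can be chosen consistently.

\begin{lemma}
\label{lem:cone}
Let $X$ be the set of functions $\varphi:S\to(0,\infty)$ such that $\varphi(0)=1$ and $[\varphi|_F]\in C_F$ for every finite non-empty $F$. Then $X$ is a non-empty compact convex subset of $\R^S$ with the product topology.
\end{lemma}

\begin{proof}
With $I_0\doteq\{1\}$, the set $X$ lies in the compact convex set $\prod_sI_s$. Within this product, each condition $[\varphi|_F]\in C_F$ defines a closed convex subset. Given finitely many conditions, let $F$ contain $0$ and all the sets involved, and pick $p\in C_F$. Put $\varphi\doteq p/p(0)$ on $F$, and choose $\varphi(s)\in I_s$ arbitrarily elsewhere. By \ref{F1}, $\varphi$ lies in the product and satisfies the given conditions. Compactness gives $X\neq\emptyset$.
\end{proof}

The next lemma finds a multiplicative element of $X$. It uses the theorem of \citet{tychonoff1935fixpunktsatz}: a continuous self-map of a non-empty compact convex subset of a Hausdorff locally convex space has a fixed point.

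\begin{lemma}
\label{lem:character}
Some $\varphi\in X$ has the form $\varphi(i,t,h)=L(t)e^{\Lambda(h)}$, where $\Lambda:V\to\R$ is additive. Under \ref{shift}, it can be chosen so that $L(t+t')=L(t)L(t')$.
\end{lemma}

\begin{proof}
For $s\in H$, let $T_s\varphi\doteq\varphi(\cdot+s)/\varphi(s)$. By \ref{F2}, $T_s$ maps $X$ continuously into itself. Let $Y\subseteq X$ be non-empty, compact, convex and invariant under all these maps. Given $s\in H$, the map $T_s$ has a fixed point $\varphi_0\in Y$. The set
\[
Y'\doteq\{\varphi\in Y:\varphi(u+s)=\varphi_0(s)\varphi(u)\text{ for all }u\in S\}
\]
is non-empty, compact and convex, and $T_s$ fixes each of its points. It is invariant under every $T_{s'}$, since $S$ is abelian. Starting from $Y=X$ and repeating this step, we see that any finitely many of the maps have a common fixed point. Their sets of fixed points are closed, so they all have a common fixed point $\varphi$.

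Thus $\varphi(u+s)=\varphi(u)\varphi(s)$ for all $u\in S$ and $s\in H$. It follows that $\varphi(i,t,h)=c^iL(t)e^{\Lambda(h)}$, where $c>0$, $L(t)\doteq\varphi(0,t,0)$ and $\Lambda$ is additive. If $H=S$, then $L$ is multiplicative. By \ref{F3}, the numbers $c^i$ with $i\in\Z\setminus\{0\}$ lie in one compact interval, so $c=1$.
\end{proof}

The functional $\Lambda$ pools the priors indexed by $\N^2$ geometrically. We now show that distant rows of $\N^2$ have vanishing influence on it.

\begin{lemma}
\label{lem:rows}
Let $(r_k)$ be a bounded sequence. Define $h^n(m,k)\doteq r_k$ if $m=n$, and $h^n(m,k)\doteq0$ otherwise. Then $\Lambda(h^n)\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
We may assume that some $r_k$ is non-zero. For every finite non-empty $D\subseteq\N$, the function $\sum_{n\in D}h^n$ has the same range as $h^1$. By \ref{F3} and additivity, $\exp\sum_{n\in D}\Lambda(h^n)\in I_{(0,0,h^1)}$. These sums are therefore bounded uniformly in $D$, which gives $\sum_n|\Lambda(h^n)|<\infty$.
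\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Fix $\Theta=\{1,\dots,d\}$, a loss $\ell$, a set $K\in\C(\Theta)$ and a member $p\in K$. Let $(q_k)$ be a dense sequence in $K$. Define $h^n_\theta$ as in Lemma~\ref{lem:rows} from the bounded sequence $r_k=\log(q_k(\theta)/p(\theta))$. Let $F_n$ consist of the distinct states
\[
s^n_\theta\doteq\big(\theta,\ \ell(\theta),\ \log p(\theta)+h^n_\theta\big),\qquad\theta\in\Theta.
\]
Their weight vector at $\omega=(m,k)$ is $q_k$ if $m=n$, and $p$ otherwise. The map $\theta\mapsto s^n_\theta$ therefore identifies $(\ell,K)$ with $(\ell_{F_n},K_{F_n})$.

Write $\lambda(r)$ for the value of $\Lambda$ at the constant function $r$. Since $\varphi\in X$,
\[
\Big[\Big(L(\ell(\theta))\,e^{\lambda(\log p(\theta))}\,e^{\Lambda(h^n_\theta)}\Big)_{\theta\in\Theta}\Big]\in\psi[\ell,K].
\]
The posterior is closed, so Lemma~\ref{lem:rows} gives
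\begin{equation}
\label{eq:member}
\big[(L\circ\ell)\,e^{\lambda(\log p)}\big]\in\psi[\ell,K]\qquad\text{for every }p\in K.
\end{equation}
Neither $L$ nor $\lambda$ depends on $\Theta$, $\ell$ or $K$. Apply \eqref{eq:member} on two states, with zero loss and prior log-odds ranging over $[0,1]$. The posterior log-odds are bounded, so the additive function $\lambda$ is bounded on $[0,1]$. Hence $\lambda(r)=\beta r$ for some $\beta\in\R$, which proves the first claim.

Now assume \ref{shift} and \ref{mono} as well. For zero loss and a precise prior $\{p\}$, no upper probability can increase, so the posterior is $\{p\}$. Thus $[p^\beta]=p$ for all $p$, and $\beta=1$. For the uniform prior on two states and the loss $(t,0)$ with $t\ge0$, \eqref{eq:member} and \ref{mono} give $L(t)\le L(0)=1$. The additive function $\log L$ is therefore non-increasing, so $L(t)=e^{-wt}$ with $w\ge0$.
\end{proof}

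%%%%
\section{Proof of Theorem~\ref{thm:reversible}}
\label{app:reversible}

We first show that precision on a pair can be recognised from conditioning alone.

\begin{lemma}
\label{lem:pair}
Let $g\in\C(\{0,1\})$. If $g$ is precise, then it is rigid in the sense of Section~\ref{sec:view2}. Otherwise, there are two distinct sets $K\in\C(\{a,b,c\})$ with $K_{ab}=K_{ac}=g$.
\end{lemma}

\begin{proof}
Identify credal sets with the cones they generate. If $g$ has precise odds $t$, then $K^+_{ab}=g$ means that $x(b)=tx(a)$ throughout $K^+$. The only extension of $K$ is then $\{(x,tx(a)):x\in K\}$. If $g$ is imprecise, consider the cone
\[
\{x:(x(a),x(b))\in g,\ (x(a),x(c))\in g\}
\]
and its intersection with $\{x(b)=x(c)\}$. Both have the required conditionals, and the second is strictly smaller.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reversible}]
The inverse family also commutes with conditioning. We omit the subscripts on $\Phi$.

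\emph{Precise sets have precise images.} Let $g\in\C(\{a,b\})$ be precise, and suppose $\Phi(g)$ is not. By Lemma~\ref{lem:pair}, two distinct sets on some $\{a,b,c\}$ have conditional $\Phi(g)$ on $\{a,b\}$ and agree on $\{a,c\}$. Their preimages are distinct, have conditional $g$ on $\{a,b\}$, and agree on $\{a,c\}$. This contradicts the rigidity of $g$. A credal set is precise exactly when all its pairwise conditionals are, so the claim follows on every finite $A$.

\emph{The likelihood.} The images of the uniform distributions are precise and compatible with conditioning. They are therefore $\{[L|_A]\}$ for some $L:\Theta\to(0,\infty)$, unique up to a factor. Replace $\Phi(K)$ by $(1/L)\cdot\Phi(K)$. Then $\Phi$ fixes the uniform distributions, and we must show that it is the identity.

\emph{Invariance under relabelling.} Let $j:A'\to A$ be a bijection between disjoint finite subsets of $\Theta$. Extend $K\in\C(A)$ to a set $K^+$ on $A\cup A'$ by giving each $a'$ the same weight as $j(a')$. The conditional of $K^+$ on each pair $\{a',j(a')\}$ is uniform, so the same holds for $\Phi(K^+)$. Conditioning $\Phi(K^+)$ on $A$ and on $A'$ gives $\Phi(K|_j)=\Phi(K)|_j$. If $A$ and $A'$ overlap, pass through a third set disjoint from both.

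\emph{Conclusion.} Since $\Theta$ is infinite, $\Phi$ and $\Phi^{-1}$ now define rules on all finite spaces. These rules ignore the loss and satisfy \ref{dp}. By Theorem~\ref{thm:complete} with zero loss, there are $\beta$ and $\beta'$ such that $\Phi(K)\supseteq K^\beta$ and $\Phi^{-1}(K)\supseteq K^{\beta'}$ for all $K$. Hence
\[
K\supseteq\Phi(K)^{\beta'}\supseteq K^{\beta\beta'}.
\]
A non-uniform precise $K$ gives $\beta\beta'=1$, and then $\Phi(K)=K^\beta$ for every $K$.

Finally, let $K$ be the segment from $[(1,2,3)]$ to $[(2,1,3)]$. The set $K^\beta=\Phi(K)$ is convex, so it contains $[(1+2^\beta,1+2^\beta,2\cdot3^\beta)]$. Its only member with equal first two coordinates is $[(1,1,2^\beta)]$. Thus $2\cdot3^\beta=2^\beta+4^\beta$. The function $x\mapsto x^\beta$ is strictly convex or strictly concave unless $\beta\in\{0,1\}$, and $\beta\neq0$. Hence $\beta=1$.
\end{proof}

%%%%
\section{Proofs of Theorem~\ref{thm:coherent} and Corollary~\ref{cor:models}}
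\label{app:coherent}

We begin with the algebra of exact odds.

\begin{lemma}
\label{lem:group}
If $G\ne\emptyset$, then $G$ is a group in which $\bar g$ is the inverse of $g$. Writing $e$ for its identity and for the constant function with that value,
\[
K\star e=K,\qquad(K\star\gamma)\star\gamma'=K\star(\gamma\gamma'),\qquad(K\star\gamma)|_j=K|_j\star(\gamma\circ j).
\]
In particular, $G_0$ is a subgroup.
\end{lemma}

\begin{proof}
For $g,h\in G$, exactly one belief on $\{a,b,c\}$ has $K_{ab}=g$ and $K_{bc}=h$. Define $gh\doteq K_{ac}$. By the rigidity of $g$, this is also the only belief with $K_{ab}=g$ and $K_{ac}=gh$. Consequently, in any belief,
\begin{equation}
\label{eq:cancel}
K_{ab}=g\ \text{ and }\ K_{ac}=gh\quad\Longrightarrow\quad K_{bc}=h.
\end{equation}

We claim that $gh$ is rigid. To extend $K\in\M(\Theta)$ by a state $c$, attach $b$ to $a$ by $g$, attach $c$ to $b$ by $h$, and condition on $\Theta\cup\{c\}$. Conversely, take any extension with conditional $gh$ on $(a,c)$, and attach $b$ to $a$ by $g$. By \eqref{eq:cancel}, the result is the belief obtained from $K$ by those two attachments, which proves uniqueness. Since $\overline{gh}=\bar h\bar g$, it follows that $gh\in G$. Associativity follows by computing $K_{ad}$ in two ways along a chain $a,b,c,d$.

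Fix $g\in G$ and put $e\doteq g\bar g$. Suppose that $K\in\M(\Theta)$ has $K_{ac}=e$, and attach $b$ to $a$ by $g$. By \eqref{eq:cancel}, the conditionals on $(b,a)$ and $(b,c)$ both equal $\bar g$. By the rigidity of $\bar g$, the conditionals on $(\Theta\setminus\{c\})\cup\{b\}$ and $(\Theta\setminus\{a\})\cup\{b\}$ agree once $a$ is renamed $c$. The same then holds for $K|_{\Theta\setminus\{c\}}$ and $K|_{\Theta\setminus\{a\}}$. States joined by $e$ can thus replace each other. This gives $eh=he=h$ for all $h\in G$ and, replacing one state at a time, $K\star e=K$. As $g$ was arbitrary, $G$ is a group with the stated inverses.

For the second identity, attach one layer of states by $\gamma$ and a second layer to the first by $\gamma'$. The second layer is then attached to $\Theta$ by $\gamma\gamma'$. The third identity follows from the uniqueness of attachments.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coherent}]
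By Lemma~\ref{lem:group}, each homomorphism $\chi:\R\to G_0$ defines a coherent rule. Conversely, let $\psi$ be coherent.

We first show that $g'\doteq\psi[(s,t),g]$ belongs to $G$ whenever $g$ does. Given $K\in\M(\Theta)$, $a\in\Theta$ and $b\notin\Theta$, choose a loss $\ell$ on $\Theta\cup\{b\}$ with $\ell(a)=s$ and $\ell(b)=t$. By \ref{res}, the bijection $\psi[\ell,\cdot]$ maps the beliefs with conditionals $\psi[-\ell|_\Theta,K]$ on $\Theta$ and $g$ on $(a,b)$ onto those with conditionals $K$ and $g'$. There is exactly one of the former, so $g'$ is rigid. The same argument applies to $\bar g'$.

Put $\chi(t)\doteq\psi[(0,t),e]\in G$. Given $\ell$ and $K$ on $\Theta$, attach a new state $\theta'$ to each $\theta$ by $e$. Give the old states zero loss, give $\theta'$ the loss $\ell(\theta)$, and let $N$ be the resulting posterior. By \ref{res} and \ref{vac},
\[
N|_\Theta=K\qquad\text{and}\qquad N_{\theta\theta'}=\chi(\ell(\theta)).
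\]
The conditional of $N$ on the new states is therefore $K\star(\chi\circ\ell)$. By \ref{res}, it is also $\psi[\ell,K\star e]=\psi[\ell,K]$. This proves the formula.

For $h\in G$, the definition of the product gives $h\star(g_0,g_1)=\bar g_0hg_1$. Since $\chi(0)=e$, Assumption~\ref{seq} yields
\[
\chi(s+t)=\psi[(0,t),\chi(s)]=\chi(s)\chi(t).
\]
Assumption~\ref{vac} gives $\chi(t)\in G_0$. Any homomorphism representing $\psi$ takes the value $\psi[(0,t),e]$ at $t$, so it is unique.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:models}]
It suffices to identify $G$ and $\star$ in each case, since a non-increasing homomorphism from $\R$ to $(0,\infty)$ has the form $e^{-wt}$ with $w\ge0$. To show that $g$ is not rigid, we exhibit two beliefs with $K_{ab}=K_{ac}=g$.

(a) A belief is a positive vector up to scale. Every belief on a pair is therefore rigid, and $\pi\star\gamma\propto\pi\gamma$.

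(b) Lemma~\ref{lem:pair} identifies $G$ and gives $K\star\gamma=\gamma\cdot K$. In the larger class, conditioning sends a closed cone to the closure of its projection, which defines a representation. The proof of the lemma applies to it unchanged.

(c) Write $\delta_a$ for the indicator of $a$. For $t>0$, the relation $Z_b=tZ_a$ holds almost everywhere if and only if
\[
J(t\delta_a+\delta_b)=J(t\delta_a)=J(\delta_b).
\]
It is thus a property of $J_{ab}$. When it holds, $J$ is recovered from its conditional on the states other than $b$ by replacing $f(a)$ with $\max\{f(a),tf(b)\}$ and normalising. Proportional pairs are therefore rigid, and $\star$ multiplies $Z_\theta$ by $\gamma(\theta)$.

Now let $g$ be given by a non-proportional pair $(Z_a,Z_c)$. We ignore normalisation. After absorbing $Z_a$ into $\mu$ on the set $E\doteq\{Z_a>0\}$ and rescaling, we may assume $Z_a=\mathbf 1_E$ and $\mu(E)=1$. One extension has $Z_b=Z_c$. For another, use the space $(E\times E)\sqcup E^c\sqcup E^c$. On $E\times E$, let $Z_a=1$, and let $Z_b$ and $Z_c$ be the original $Z_c$ evaluated at the first and second coordinates. Let $Z_b$ equal the original $Z_c$ on the first copy of $E^c$, let $Z_c$ do so on the second, and set all remaining values to zero. Non-proportionality gives $Z_b\neq Z_c$, so the two extensions differ.

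(d) Suppose $g$ is supported on a single value $t$ of the odds. An extension $\Pi^+$ of $\Pi$ must be supported on $\{p(b)=tp(a)\}$, where it must satisfy $\Pi^+(p)\propto\Pi(p(\cdot\mid\Theta))/p(\Theta)$. This function is bounded because $p(\Theta)\ge1/(1+t)$, so $g$ is rigid.

Suppose instead that $g$ gives positive possibility to odds $t\neq t'$. Start from $g$ on $(a,c)$ and attach $b$ to $c$ with odds $1$. Raising the possibility of $[(1,t,t')]$ from zero to a small positive value changes neither the conditional on $(a,b)$ nor that on $(a,c)$. Hence $g$ is not rigid.

To compute $\star$, put $z\doteq\sum_\theta p(\theta)\gamma(\theta)$. Attaching the new states multiplies $\Pi(p)$ by $1+z$, and conditioning on them multiplies it by $z/(1+z)$. This gives the stated posterior.

Finally, a plausibility function can be written as $\mathrm{Pl}(A)\propto\mu\big(\bigcup_{a\in A}E_a\big)$ for sets $E_a$ of finite positive measure. Dempster conditioning deletes the sets of the excluded states. As in (c), the relation $E_a=E_b$ almost everywhere is a property of the pair and is rigid. Any other $g$ is given, after exchanging its states if necessary, by sets $(E_a,E_c)$ with $\mu(E_c\setminus E_a)>0$. One extension has $E_b=E_c$. In another, $E_b$ is the union of $E_c\cap E_a$ and a new set of measure $\mu(E_c\setminus E_a)$. These differ on $(b,c)$, so $G=\{e\}$.
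\end{proof}

%%%%
\section{Proof of Theorem~\ref{thm:events}}
\label{app:events}

On three states, every non-trivial event is a singleton or the complement of one. An event-based set is therefore a probability-interval model, and its odds are given by the following lemma.

\begin{lemma}
\label{lem:three}
Let $K$ be event-based on three states, and let $l_a$ and $u_a$ be the least and greatest values of $p(a)$ on $K$. For distinct $a$, $b$ and $c$,
\[
K_{ab}=\big[\log(l_b/u_a),\ \log(u_b/l_a)\big]\qquad\text{and}\qquad u_c-l_c\le(u_a-l_a)+(u_b-l_b).
\]
In particular, $K$ is precise as soon as one $K_{ab}$ is.
\end{lemma}

\begin{proof}
We have $K=\{p:l\le p\le u\}$. A member with $p(b)=u_b$ shows that $1-l_a-u_b\ge l_c$, and a member with $p(a)=l_a$ shows that $1-l_a-u_b\le u_c$. Some member of $K$ therefore has both $p(a)=l_a$ and $p(b)=u_b$. This gives the upper endpoint, and the lower one follows by symmetry. The inequality follows from $p(c)=1-p(a)-p(b)$. If $K_{ab}$ is a point, then $l_a=u_a$ and $l_b=u_b$, so $K$ is precise.
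\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:events}]
Every prior constructed below is both a belief function and a probability-interval model, so it belongs to all four classes. For an interval $I$ of log-odds on two states, put $F_t(I)\doteq\psi[(0,t),I]$. By shift invariance and restriction to pairs,
\[
\psi[\ell,K]_{ab}=F_{\ell(b)-\ell(a)}(K_{ab}).
\]
We must show that each $F_t$ is the identity.

\emph{Step 1: $F_t(\{0\})$ is a point.} Suppose that it equals $[\log r,\log R]$ with $r<R$. Put $m\doteq(1+r,\,r(1+R),\,1)$ and $\delta\doteq R-r$. Consider two belief functions on $\{1,2,3\}$ with unnormalised masses $m_a$ on the singletons. The first also puts mass $\delta$ on the whole space, and the second puts mass $\delta/2$ on each pair. In both, $(l,u)$ is proportional to $(m,m+\delta)$, but the normalising constants differ. They are therefore distinct. By Lemma~\ref{lem:three}, they have the same pairwise conditionals, and $K_{12}=[\log r,\log R]$.

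Update both by the loss $(0,-t,0)$. The posteriors are distinct, have the same pairwise conditionals, and have conditional $\{0\}$ on $(1,2)$. By Lemma~\ref{lem:three} they are precise, and hence equal, a contradiction. Write $F_t(\{0\})=\{\kappa(t)\}$.

\emph{Step 2: $F_t(I)=I+\kappa(t)$.} Let $I=[\log r,\log R]$ with $r\le R$. On four states, fix $p(2)=p(3)=\varepsilon$ for a small $\varepsilon>0$, let $p(1)$ range over $[\varepsilon/R,\varepsilon/r]$, and give the remaining probability to state $4$. Then $K_{12}=K_{13}=I$ and $K_{23}=\{0\}$. The posterior $N$ for the loss $(0,0,t,0)$ has $N_{12}=I$ and $N_{23}=\{\kappa(t)\}$. Hence $F_t(I)=N_{13}=I+\kappa(t)$. By \ref{seq}, $\kappa$ is additive.

\emph{Step 3: $\kappa=0$.} For $n\in\Z$, update the triangle $T$ of \eqref{eq:triangle} by the loss $(0,0,nt)$. Let $l$ and $u$ be the bounds of the posterior. By Step~2, its three intervals of log-odds have length $2\log2$, so Lemma~\ref{lem:three} gives $u_a=2l_a$ for each $a$. Their midpoints then give $l_3=e^{n\kappa(t)}l_1=e^{n\kappa(t)}l_2$. The inequality in the lemma reads $l_3\le l_1+l_2$. Thus $e^{n\kappa(t)}\le2$ for every $n\in\Z$, which forces $\kappa(t)=0$.
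\end{proof}

%%%%
\section{Proof of Theorem~\ref{thm:measurable}}
\label{app:measurable}

For bounded $\ell$, the Gibbs update is a homeomorphism of the space of probability measures. It preserves convex sets and commutes with conditioning. The stated rule, still denoted by $\mathsf G_w$, is therefore well defined and coherent. It satisfies \ref{mono} prior by prior.

Conversely, let $\psi$ be coherent and satisfy \ref{mono}. By our convention for \ref{res}, the prior and the posterior have the same null sets. On finite spaces, we may therefore remove the null states and apply Corollary~\ref{cor:models}(b). Assumption~\ref{mono} makes $\chi$ non-increasing, so $\psi=\mathsf G_w$ on finite spaces for some $w\ge0$.

Now fix a measurable space $\Theta$, a bounded loss $\ell$, a credal set $K$, a simple function $f$ and $\delta>0$. Choose a finite measurable partition $B_1,\dots,B_n$ and numbers $t_i$ such that, on $B_i$, the function $f$ is constant and $t_i\le\ell\le t_i+\delta$. Add new points $a_i$ and $b_i$ with losses $t_i$ and $t_i+\delta$, and replace each $P\in K$ by
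\[
\frac13\Big(P+\sum_iP(B_i)(\delta_{a_i}+\delta_{b_i})\Big).
\]
This gives a credal set whose conditional on $\Theta$ is $K$. Its posterior $N$ therefore satisfies $N|_\Theta=\psi[\ell,K]$.

Suppose $B_i$ is not null for $K$. Conditionally on $B_i\cup\{a_i\}$, and conditionally on $B_i\cup\{b_i\}$, every prior gives probability $\frac12$ to $B_i$. Apply \ref{res} and \ref{mono} on these two sets, and apply the finite case on $\{a_i,b_i\}$. For every $Q\in N$, we obtain
\begin{equation}
\label{eq:sandwich}
e^{-w\delta}Q(\{a_i\})=Q(\{b_i\})\le Q(B_i)\le Q(\{a_i\}).
\end{equation}
If $B_i$ is null for $K$, all these terms vanish and \eqref{eq:sandwich} still holds. In particular, every $Q\in N$ gives positive mass to both $\Theta$ and $\{a_1,\dots,a_n\}$.

By the finite case on $\{a_1,\dots,a_n\}$, the sets
\[
\big\{[(Q(\{a_i\}))_i]:Q\in N\big\}\qquad\text{and}\qquad\big\{[(e^{-wt_i}P(B_i))_i]:P\in K\big\}
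\]
have the same closure. By \eqref{eq:sandwich}, each vector in the first set agrees entrywise with $[(Q(B_i))_i]$ up to a factor between $e^{-w\delta}$ and $e^{w\delta}$. Each vector in the second agrees in the same sense with $[(\int_{B_i}e^{-w\ell}\,\mathrm dP)_i]$. Consequently,
\[
\bigg|\sup_{Q\in\psi[\ell,K]}\int f\,\mathrm dQ-\sup_{Q\in\mathsf G_w[\ell,K]}\int f\,\mathrm dQ\bigg|\le2(e^{w\delta}-1)\|f\|_\infty.
\]
Letting $\delta\to0$ shows that the suprema agree for every simple $f$, and hence for every bounded measurable $f$. Both sets are closed and convex, so the Hahn--Banach separation theorem gives $\psi[\ell,K]=\mathsf G_w[\ell,K]$. \qed

\end{document}
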